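# Distance Estimation over Large Alphabets: How Much of the Logarithmic Saving Survives Conditioning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation distance between two distributions on $K$ symbols can be estimated from $\Theta(K/\log K)$ samples, a logarithmic factor fewer than learning requires. On the hypergrid $\Sigma^n$ with $|\Sigma|=K$, the known estimators based on subcube conditioning are linear in $K$. We ask how much of the saving survives, for fixed dimension and accuracy. With prefix conditioning, the complexity is $\Theta(K/\log^{(n)}K)$, where $\log^{(n)}$ is the $n$-fold iterated logarithm. The lower bound holds even when one distribution is uniform. General subcube conditioning removes the iteration when one distribution is known: $K/(\log K)^{\Omega(1)}$ queries suffice in every fixed dimension. When both are unknown, $\Omega(K/\log\log K)$ subcube queries are necessary for every $n\ge2$, and this is tight for $n=2$.

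## 1 INTRODUCTION

Let $P$ and $Q$ be distributions over $\Sigma^n$, and let $K=|\Sigma|$. Their total variation distance is
$$d_{TV}(P,Q)=1-\sum_{x\in\Sigma^n}\min(P(x),Q(x)).$$
We wish to estimate it within $\pm\varepsilon$, with probability at least $2/3$, from conditional samples. A $\mathsf{SUBCOND}$ query fixes any set of coordinates and samples the rest. A *prefix* query fixes an initial segment, as one does when prompting a language model.

Kumar, Meel and Pote (2025) gave an estimator with $\tilde O(n^3K/\varepsilon^5)$ queries. The factor $K$ comes from their taming step, which makes every conditional probability large enough to measure. They compare their estimator with that of Valiant and Valiant (2011), which needs only $O(K/\log K)$ samples when $n=1$, too few to measure a typical probability. It is natural to ask whether the two advantages can be combined. Does the logarithmic saving survive in dimension two and beyond?

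The answer depends on the oracle and on whether $Q$ is known. Our main result concerns a known $Q$, as when a sampler is compared with its specification.

**Theorem 1.1.** *Fix $n\ge1$ and $\varepsilon\in(0,1)$, and let $c_n=1/(15(n+2)12^n)$. Given $\mathsf{SUBCOND}$ access to $P$ and the ability to evaluate $Q(x)$, the algorithm $\mathsf{GridEstimate}$ estimates $d_{TV}(P,Q)$ within $\pm\varepsilon$ using $O(K/(\log K)^{c_n})$ queries.*

The next two theorems show that this saving needs both general subcubes and knowledge of $Q$. Write $\ell_0=K$ and $\ell_j=\ln\ell_{j-1}$. The letters $c,C$ denote positive absolute constants.

**Theorem 1.2.** *Fix $n\ge1$ and $0<\varepsilon\le c/n^2$. For large $K$, the number of prefix queries needed to estimate $d_{TV}(P,Q)$ within $\pm\varepsilon$ lies between*
$$\frac{c}{n^5}\cdot\frac{K}{\varepsilon^2\ell_n}\qquad\text{and}\qquad C\cdot\frac{K}{\varepsilon^2\ell_n}.$$
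*The upper bound holds for two unknown distributions. The lower bound holds even when $Q$ is uniform.*

**Theorem 1.3.** *Fix $n\ge2$ and $0<\varepsilon\le c$. If both distributions are unknown and $K$ is large, then $cK/(\varepsilon^2\ln\ln K)$ $\mathsf{SUBCOND}$ queries are necessary.*

For fixed $n\ge2$ and small fixed $\varepsilon$, the resulting complexities are as follows.

| Oracle | $Q$ known | $Q$ unknown |
|---|---|---|
| Prefix | $\Theta(K/\ell_n)$ | $\Theta(K/\ell_n)$ |
| $\mathsf{SUBCOND}$ | $K/(\log K)^{\Theta(1)}$ | between $\Omega(K/\ell_2)$ and $O(K/\ell_n)$ |

The iterated logarithm arises because saving a factor $L$ at one coordinate requires an estimator with coefficients of size $e^{\Theta(L)}$. That estimator must inspect $e^{\Theta(L)}$ of the subproblems below it. Hence the saving at each coordinate is the logarithm of the saving at the next.

Theorem 1.1 avoids this recursion through a dichotomy. If the probabilities in a conditional distribution have light tails, its subproblem can be solved very cheaply by counting collisions. If heavy tails appear when a symbol is fixed, we condition *on the tail*. This makes the symbol much more frequent and lets us measure its probability.

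**Organization.** Section 2 reviews earlier work and Section 3 collects tools. Section 4 presents $\mathsf{GridEstimate}$ and its analysis. Section 5 proves the lower bounds, and Section 6 lists what remains open. The prefix upper bound and two analytic lemmas are proved in the Appendix.

## 2 RELATED WORK

For $n=1$, Valiant and Valiant (2011) established the rate $K/\log K$. Jiao, Han and Weissman (2018) determined the dependence on $\varepsilon$ and showed that knowing $Q$ does not change the worst-case rate. Theorems 1.1 and 1.3 show that it does change the rate for $n\ge2$.

Conditional sampling is due to Chakraborty et al. (2016) and Canonne, Ron and Servedio (2015), and its subcube form was developed by Bhattacharyya and Chakraborty (2018). We use the hypergrid model of Chen and Marcussen (2024) and Kumar et al., in which each coordinate is either fixed or free. The model that allows restriction to arbitrary subsets of $\Sigma$ is stronger.

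On the hypercube, the dependence on $n$ was made quadratic by Bhattacharyya et al. (2024) for known $Q$, and by Adar (2025) in general. For general alphabets, the best upper bound we know is $O(n^2K\varepsilon^{-2}\log^2(1/\varepsilon))$, by Price, Tian, Xun and Zhu (2026). We know of no earlier $o(K)$ bound for any $n\ge2$.

Several of our tools are borrowed. Polynomial approximation and moment matching are standard in functional estimation (Wu and Yang, 2016; Jiao et al., 2018). Bessel and Laguerre expansions appear in Hao et al. (2018) and Jana, Polyanskiy and Wu (2020). The identities behind Lemma 4.3 are versions of Chib's identity (1995) and of bridge sampling (Meng and Wong, 1996). The Fourier representation of the minimum appears in Vedaldi and Zisserman (2012).

**Lower Bound.** Price et al. prove that $\Omega(nK/(\varepsilon^2\log K))$ next-symbol queries are necessary, by embedding a one-dimensional instance. Our bounds improve the dependence on $K$. We do not improve the dependence on $n$.

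## 3 NOTATIONS AND PRELIMINARIES

Throughout, $n$ and $\varepsilon$ are fixed and $K\to\infty$. Asymptotic notation may depend on $n$ and $\varepsilon$, but is uniform over the distributions. We suppress rounding. It suffices to bound the expected error and the expected number of queries, by Markov's inequality and a rescaling of $\varepsilon$.

We identify a prefix with the subcube it defines. We write $P_t(a\mid u)$ for the probability that $x_t=a$ given the subcube $u$, and $(X)_k$ for the falling factorial.

**Definition 3.1.** A $\mathsf{SUBCOND}$ query specifies values for a set of coordinates and returns an independent sample conditioned on those values. It is a prefix query if the set is $\{1,\dots,t\}$ for some $t\ge0$. On a subcube of probability zero, the answer is uniform.

### 3.1 Measuring Probabilities and Moments

Let $\rho$ be a large parameter. To *measure* the success probability $p$ of an experiment, we repeat it until it has succeeded $\rho$ times and divide $\rho$ by the number of trials. This is the negative binomial estimator used by Kumar et al. By the Chernoff bound, the result lies in $(1\pm\rho^{-1/4})p$ except with probability $e^{-\Omega(\sqrt\rho)}$. The expected cost is $\rho/p$ times that of one trial. If $p=0$, the measurement never finishes.

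**Lemma 3.2.** *Let $\Lambda=K^{1/(8d)}\ge d$, and let $0\le w\le\Lambda^2$ on $A\subseteq\Sigma$. Let $X_b\sim\mathrm{Poi}(w(b)/\Lambda)$ be independent. For $1\le k\le d$ and $|f|\le1$, the statistic $K^{-1}\sum_{b\in A}f(b)\Lambda^k(X_b)_k$ has mean $K^{-1}\sum_{b\in A}f(b)w(b)^k$ and variance at most $2^dK^{-1/2}$.*

*Proof.* If $X\sim\mathrm{Poi}(\lambda)$, then $\mathbb E(X)_k=\lambda^k$ and $\mathbb E(X)_k^2\le\lambda^k(\lambda+k)^k$. So the variance is at most $K^{-1}(2\Lambda^4)^d$. ∎

### 3.2 Band-Limited Approximation

Let $J(x)=\sum_k(-x)^k/(k!)^2=J_0(2\sqrt x)$, and let $\mathcal L_k$ be the Laguerre polynomials. For $x,\omega\ge0$ and $X\sim\mathrm{Poi}(x)$,
$$\mathbb E\,\mathcal L_X(\omega)=J(\omega x),\qquad|\mathcal L_k(\omega)|\le e^{\omega/2},\qquad|J^{(k)}(x)|\le1/k!.\tag{1}$$
The first two facts are (5.1.16) and (7.21.3) in Szegő (1975). The third is the Bessel inequality $|J_k(z)|\le(z/2)^k/k!$. Orthonormality of the $\mathcal L_k$ inverts the first:
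$$e^{-x}x^k/k!=\int_0^\infty e^{-\omega}\mathcal L_k(\omega)J(\omega x)\,d\omega.\tag{2}$$

The next lemma is proved in Appendix A. Lipschitz constants refer to the norm $\|\cdot\|_1$, and $\|\nu\|$ is the total variation norm of a measure.

**Lemma 3.3.** *Let $m\in\{1,2\}$ and $L\ge1$. Let $f:[0,\infty)^m\to\mathbb C$ be $1$-Lipschitz and vanish outside $[0,H]^m$. There is a complex measure $\nu$ on $[0,L]^m$, real if $f$ is real, with $\|\nu\|\le CH^{m+1}L^m$, such that $\tilde f(x)=\int\prod_iJ(\omega_ix_i)\,d\nu(\omega)$ satisfies*
$$|\tilde f(x)-f(x)|\le C\big(\sqrt{\|x\|_1/L}+1/L\big).$$

## 4 $\mathsf{GridEstimate}$: A DISTANCE ESTIMATION ALGORITHM

$\mathsf{GridEstimate}$ reduces the distance to a constant number of sums
$$\Phi(P,F)=\sum_xP(x)^{1+\mathrm i\tau}F(x),$$
where $\tau=O(1)$ is real and $|F|\le1$. We set $0^{\mathrm i\tau}=0$. Each sum is estimated by the routine $\mathsf{Core}$ below, with parameters
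$$d=(\ln K)^{1/3},\qquad R=d^{1/(n+2)},\qquad\rho=(\ln K)^{c_n},$$
$$T_s=\rho^{5\cdot12^s},\qquad M_t=dR^{t+1},\qquad\Lambda=K^{1/(8d)}.$$
Thus $T_{s+1}=T_s^{12}$, $T_n=R$ and $\Lambda=e^{\Theta(d^2)}$. Recursive calls have fewer coordinates but keep these parameters.

For a prefix $v$ and a coordinate $j>|v|$, put $w_v^j(b)=K\,P_j(b\mid v)$. For $A\subseteq\Sigma$, put
$$\|w\|_A=\Big(\frac1K\sum_{b\in A}w(b)^d\Big)^{1/d}.$$

Each call of $\mathsf{Core}$ keeps the following random *tables*. An entry is generated from fresh samples when first needed, and is then stored.

1. $H^j$ is the set of symbols seen in coordinate $j$ of $K/\rho^5$ unconditioned samples.
2. For $1\le|v|<j$, $E_v^j$ is the set of symbols seen in coordinate $j$ of $K/\Lambda$ samples conditioned on $v$.
3. For $0\le|v|<j$, $A_v^j$ is obtained from $\Sigma$ by removing $H^j$ and every $E_u^j$ with $u$ a nonempty prefix of $v$, including $v$ itself. Write $N_v^j=\|w_v^j\|_{A_v^j}$.
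4. For $1\le|v|<j$, estimate $(N_v^j)^d$ by the median of $12n$ copies of the statistic in Lemma 3.2. The pair $(v,j)$ is *marked* if this estimate exceeds $M_{|v|}^d$.

To compute $\mathrm{flag}(x)$, scan $j=1,\dots,n$. If $(x_{\le t},j)$ is marked for some $t<j$, return the least such $t$. Otherwise, if $x_j\in H^j$, return $j$. Return $0$ if the scan ends. Once the sets $H^j$ are drawn, a flag costs $O(K/\Lambda)$ queries.

> **Algorithm 1: $\mathsf{Core}(P,F)$**
> 1. If no coordinate remains, return the value of $F$.
> 2. Draw the sets $H^j$, and let $z_0\leftarrow\mathsf{Moments}(P,F)$.
> 3. For each coordinate $t$, let $z_t$ be the average of $O(1)$ independent runs of the following: draw $a\sim P_t$ and compute
> $$\mathsf{Mass}(t,a)^{\mathrm i\tau}\cdot\mathsf{Core}\big(P(\cdot\mid x_t=a),\ F\cdot1_{\mathrm{flag}=t}\big).$$
> 4. Return the point of the unit disc nearest to $\sum_{t\ge0}z_t$.

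### 4.1 High-Level Overview

Along a string with flag $0$, each conditional distribution has norm $o(d^2)$ once a small explicit set is removed. In this range a polynomial of degree $d$ can replace $w^{1+\mathrm i\tau}$. The subroutine $\mathsf{Moments}$ estimates that polynomial from collisions. It makes $e^{O(d)}$ calls, each costing $Ke^{-\Omega(d^2)}$ queries, so nesting is affordable.

A flag $t\ge1$ typically means that $x_t$ is frequent, or that fixing $x_t$ creates a heavy tail in a later coordinate. In both cases the subroutine $\mathsf{Mass}$ finds $P_t(x_t)$ with $O(K/\rho)$ queries, even if that probability is about $1/K$. We then fix coordinate $t$ and recurse only a constant number of times.

### 4.2 Theoretical Analysis

We state three lemmas and derive the theorem from them. The two subroutines are specified in the proofs of the lemmas.

**Lemma 4.1.** *With probability $1-o(1)$ the tables are good, meaning that for every prefix $v$ of positive probability and every $j>|v|$:*

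* *$w_v^j\le\Lambda^2$ on $A_v^j$;*
* *$N_v^j\ge M_{|v|}/2$ if $(v,j)$ is marked;*
* *$N_v^j\le2M_{|v|}$ if $(v,j)$ is unmarked or $v$ is empty.*

**Lemma 4.2.** *Given good tables, $\mathsf{Moments}$ estimates $\Phi(P,F\cdot1_{\mathrm{flag}=0})$ with expected error $o(1)$. For any tables, it uses $e^{O(d)}K/\sqrt\Lambda$ queries and $e^{O(d)}$ evaluations of $F$.*

**Lemma 4.3.** *$\mathsf{Mass}$ uses $O(K/\rho)$ queries. Given good tables and $x\sim P$, for each $t\ge1$,*
$$\Pr\big[\mathrm{flag}(x)=t\text{ and }\mathsf{Mass}(t,x_t)\notin(1\pm o(1))P_t(x_t)\big]=o(1).$$

*Proof of Theorem 1.1.* We first show that $\mathsf{Core}$ achieves any prescribed constant expected error, using $O(K/\rho)$ queries and $e^{O(d)}$ evaluations of $F$. We induct on the number of coordinates. Fix good tables and write $F_t=F\cdot1_{\mathrm{flag}=t}$. Then $\Phi(P,F)=\sum_{t\ge0}\Phi(P,F_t)$, and Lemma 4.2 handles $t=0$. For $t\ge1$,
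$$\Phi(P,F_t)=\mathbb E_{a\sim P_t}\big[P_t(a)^{\mathrm i\tau}\,\Phi(P(\cdot\mid x_t=a),F_t)\big].$$
The inner $\Phi$ has modulus at most $\Pr[\mathrm{flag}=t\mid x_t=a]$. By Lemma 4.3, replacing $P_t(a)$ by $\mathsf{Mass}(t,a)$ therefore changes the expectation by $o(1)$. The recursive error is as small a constant as we wish, and so is the error of averaging $O(1)$ bounded variables.

There are $O(1)$ recursive calls. They evaluate $e^{O(d)}$ flags, at total cost $e^{O(d)}K/\Lambda=o(K/\rho)$. This completes the induction.

Now let $h(y)=\min(e^y,e^{-\varepsilon y})$, so that $|h(y)-\min(1,e^y)|\le\varepsilon e^y$. Taking $y=\ln(Q(x)/P(x))$ with $x\sim P$ gives
$$|\mathbb E\,h(y)-(1-d_{TV}(P,Q))|\le\varepsilon.$$
Fourier inversion gives
$$\mathbb E\,h(y)=\frac1{2\pi}\int_{\mathbb R}\frac{1+\varepsilon}{(1+\mathrm i\tau)(\varepsilon-\mathrm i\tau)}\sum_xP(x)^{1+\mathrm i\tau}Q(x)^{-\mathrm i\tau}\,d\tau.$$
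The kernel is integrable and the sum has modulus at most $1$. $\mathsf{GridEstimate}$ truncates the integral to a bounded interval, samples $O(1)$ values of $\tau$ from it, and calls $\mathsf{Core}$ with $F=Q^{-\mathrm i\tau}$. Each step adds expected error at most $\varepsilon$. Rescaling $\varepsilon$ proves the theorem. ∎

*Proof of Lemma 4.1.* There are $O(K^n)$ pairs $(v,j)$. A symbol with $w_v^j>\Lambda^2$ remains in $A_v^j$ with probability at most $e^{-\Lambda}$. If none remains, Lemma 3.2 shows that the median errs by more than $1$ with probability $O(K^{-2n})$. A union bound covers all these events. For the empty prefix,
$$\mathbb E(N_\emptyset^j)^d\le\max_ww^de^{-w/\rho^5}=(d\rho^5/e)^d.$$
So $N_\emptyset^j\le d\rho^5\le M_0$ except with probability $e^{-d}$. ∎

*Proof of Lemma 4.2.* Let $\psi(w)=w^{1+\mathrm i\tau}$, which is $O(1)$-Lipschitz. Define $G(x)=F(x)$ on full strings. For $|v|=j-1$, let $G(v)=0$ if $(u,j)$ is marked for some prefix $u$ of $v$. Otherwise let
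$$G(v)=\sum_{b\notin H^j}\psi(P_j(b\mid v))\,G(vb).$$
Then $|G|\le1$, and the target is $G(\emptyset)$.

Working up from full strings, we construct estimators $\hat G(v)$ in the unit disc with expected error $o(1)$, uniformly in $v$. The marked case is read from the tables. In the other case, induction lets us replace $G(vb)$ by $\bar G(b)=\mathbb E\,\hat G(vb)$ at a cost of $o(1)$. Write $w=w_v^j$ and $A=A_v^j$. Then $\|w\|_A\le N:=2dR^n$, and $\rho N=o(d^2)$.

*The polynomial.* Let $f$ equal $\psi$ on $[0,d^2]$, go linearly to $0$ on $[d^2,2d^2]$, and vanish afterwards. Lemma 3.3 with $L=\rho$ gives $\tilde f$ with $\|\nu\|=O(d^4\rho)$. Let $g(w)=\sum_{k=1}^{d-1}g_kw^k$ be the Taylor polynomial of $\tilde f$ without its constant term, which is $O(1/\rho)$. By (1), $|g_k|\le\|\nu\|\rho^k/(k!)^2$ and
$$|g(w)-\psi(w)|\le O\Big(\frac{1+w}{\sqrt\rho}\Big)+2w\,1_{w>d^2}+\|\nu\|\frac{(\rho w)^d}{(d!)^2}.$$
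Since $K^{-1}\sum_bw(b)=1$, it follows that
$$\frac1K\sum_{b\in A}|g(w(b))-\psi(w(b))|\le o(1)+2d^2\Big(\frac N{d^2}\Big)^d+\|\nu\|\Big(\frac{e^2\rho N}{d^2}\Big)^d=o(1).\tag{3}$$
Moreover,
$$\sum_k|g_k|N^k\le\|\nu\|e^{2\sqrt{\rho N}}\le e^d.\tag{4}$$

*The coefficients.* Draw $\mathrm{Poi}(K/\Lambda)$ samples from $P_j(\cdot\mid v)$, with counts $X_b$. For $b\in A$, set
$$\gamma_b=K^{-1-\mathrm i\tau}\sum_kg_k\Lambda^k(X_b)_k.$$
At most $nK/\Lambda$ symbols lie outside $A\cup H^j$. For these, set $\gamma_b=\psi(\hat p_b)$, where $\hat p$ is the empirical distribution of $K/\sqrt\Lambda$ further samples. By Cauchy–Schwarz, the total expected error of $\hat p$ on these symbols is $O(\Lambda^{-1/4})$. Set $\gamma_b=0$ on $H^j$.

By (3), (4) and Lemma 3.2, $\sum_b\gamma_b\bar G(b)$ estimates $G(v)$ with expected error $o(1)$. By (4) and Hölder's inequality, $\mathbb E\|\gamma\|_1\le1+e^d$.

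*Subsampling.* Draw $e^{3d}$ symbols with probabilities proportional to $|\gamma_b|$. Average the values $\|\gamma\|_1(\gamma_b/|\gamma_b|)\hat G(vb)$, using a fresh run of $\hat G(vb)$ each time; if $\gamma=0$, use $0$. This estimates $\sum_b\gamma_b\bar G(b)$ with expected error at most $(1+e^d)e^{-3d/2}$. Its projection onto the unit disc is $\hat G(v)$. The recursion has $e^{O(d)}$ nodes, each making $O(K/\sqrt\Lambda)$ queries. ∎

*Proof of Lemma 4.3.* We first measure the probability of a symbol given a prefix, and then average the prefix away.

**Step 1: measuring through a set.** Fix a symbol $a$, a prefix $u$ of length $s<t$, and a coordinate $k>s$ other than $t$. Write
$$\theta=P_t(a\mid u),\quad\theta_b=P_t(a\mid u,x_k=b),\quad\mu=P_k(\cdot\mid u),\quad\mu_a=P_k(\cdot\mid u,x_t=a).$$
Bayes' rule says $\mu(b)\theta_b=\theta\mu_a(b)$. Given a set $B\subseteq\Sigma$ and an integer $r\ge1$, consider two experiments.

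* Draw $b\sim\mu$. If $b\in B$, draw $r$ samples given $(u,x_k=b)$, and succeed if exactly one has $x_t=a$.
* Draw $b\sim\mu_a$. If $b\in B$, draw $r-1$ such samples, and succeed if none has $x_t=a$.

The second succeeds with probability $p=\sum_{b\in B}\mu_a(b)(1-\theta_b)^{r-1}$. The first succeeds with probability $r\theta p$. Measuring both therefore gives $\theta$, for any $B$ with $p>0$. The expected cost is at most
$$\frac\rho p\Big(\frac{1/r+\mu(B)}\theta+r\Big).\tag{5}$$

**Step 2: probing a prefix.** Put $T=T_s$. The routine $\mathsf{Probe}(u,a)$ tries each applicable method below, abandoning it after $K/T^2$ queries.

* **(i)** For $s\le t-2$, take $k=s+1$. Draw $b\sim\mu_a$, measure $\mu(b)$, $\theta_b$ and $\mu_a(b)$, and apply Bayes' rule.
* **(ii)** For $s\le t-2$, take $k=s+1$. Let $B$ be the symbols seen in $K/T^9$ samples from $\mu_a$ but not in $K/T^4$ samples from $\mu$. Apply Step 1 with $r=T^4$.
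* **(iii)** For $s=t-1$, try each $k>t$. Draw $\mathrm{Poi}(K/R)$ samples from $\mu_a$, with counts $X_b$. For $y=2^iM_t/4\le\Lambda^2$, $i\ge0$, let
$$B_y=\{b\in A_{ua}^k:X_b\ge y/(2R)\},\qquad m_y=K\big(M_t/(16y)\big)^d.$$
If some $|B_y|\ge m_y$, apply Step 1 to one such set with $r=\sqrt K$.

The output $Z$ is the first estimate obtained. We set $Z=0$ if there is none or if it exceeds $2T/K$. Let $\beta_s(u,a)=\Pr[Z>0]$. If $\theta=0$, no method finishes. In all cases, the probability of a positive output outside $(1\pm o(1))\theta$ is at most $\eta=e^{-\Omega(\sqrt\rho)}$.

**Step 3: averaging.** Let $\bar\beta_s(a)=\mathbb E[\beta_s(x_{\le s},a)\mid x_t=a]$. If $u$ is the length-$s$ prefix of an unconditioned sample, then $\mathbb E[\theta\,\beta_s(u,a)]=P_t(a)\bar\beta_s(a)$. Hence
$$\mathbb EZ=(1\pm o(1))P_t(a)\bar\beta_s(a)\pm\eta\,(2T/K+P_t(a)).\tag{6}$$

$\mathsf{Mass}(t,a)$ first tries to measure $P_t(a)$ directly within $K/\rho$ queries. If this does not finish, it estimates $\mathbb EZ$ and $\bar\beta_s(a)$ for each $s<t$, from $T_s\rho^4$ probes apiece. It returns their ratio for the first $s$ whose estimate of $\bar\beta_s(a)$ is at least $1/(4\rho^2)$, or $0$ if there is none. The cost is $O(K/\rho)$, since $T_s\ge\rho^5$.

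Suppose $P_t(a)\ge1/(\rho K)$. By Chebyshev's inequality, an $s$ with $\bar\beta_s(a)<1/(8\rho^2)$ is accepted with probability $o(1)$. For any other $s$, the last term of (6) is negligible. Both sample means then have relative variance $O(1/\rho)$, because $Z\le2T/K$. Thus $\mathsf{Mass}$ is accurate with probability $1-o(1)$ whenever
$$P_t(a)\ge\rho^4/K\qquad\text{or}\qquad\max_s\bar\beta_s(a)\ge1/(2\rho^2).$$

By Markov's inequality, $\beta_s(x_{\le s},x_t)\le\rho\,\bar\beta_s(x_t)$ except with probability $1/\rho$. It therefore suffices to prove the following, outside an event of probability $o(1)$:
$$\mathrm{flag}(x)=t\text{ and }P_t(x_t)<\rho^4/K\ \Longrightarrow\ \beta_s(x_{\le s},x_t)\ge\frac1{2\rho}\text{ for some }s<t.\tag{7}$$

**Step 4: typical strings.** Write $a=x_t$. With probability $1-o(1)$, the following hold for all $s<t<j$.

* **(a)** $1/(\rho K)\le P_t(a\mid x_{\le s})\le\rho\,P_t(a\mid x_{<t})$.
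* **(b)** If $a\in H^t$, then $P_t(a)\ge\rho^4/K$.
* **(c)** If $P_t(a\mid x_{<t})\le R/K$, then at most $K^{2/3}$ symbols $b$ have $P_t(a\mid x_{<t},x_j=b)>K^{-1/2}$.

Property (b) and the lower bound in (a) follow by summing the small probabilities. The upper bound in (a) is Markov's inequality for a likelihood ratio. For (c), each $b$ gives probability above $K^{-1/2}$ to at most $\sqrt K$ symbols $a$. So the count in question, restricted to the stated event, has expectation at most $R\sqrt K$.

Assume (a)–(c) and the hypothesis of (7). By (b), the flag comes from a marked pair $(x_{\le t},j)$ with $t$ minimal. Put $A=A_{x_{\le t}}^j$, $w=w_{x_{\le t}}^j$, $w'=w_{x_{<t}}^j$ and $M=M_t$. Since $A\subseteq A_{x_{<t}}^j$,
$$\|w\|_A\ge M/2,\qquad\|w'\|_A\le2M/R.\tag{8}$$
Also $w'\ge P_t(a\mid x_{<t})\,w$ pointwise, so $P_t(a\mid x_{<t})\le4/R$. Two cases remain.

**Step 5: the case $P_t(a\mid x_{<t})>T_{t-1}/K$.** Since $P_t(a)\le T_0/K$, there is a least $s\le t-2$ with $P_t(a\mid x_{\le s+1})>T_{s+1}/K$. Take $u=x_{\le s}$, $k=s+1$ and $T=T_s$. Then $1/(\rho K)\le\theta\le T/K$. By (a) and $R\ge T^{12}$, the symbol $x_{s+1}$ belongs to
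$$\Gamma=\{b:\ T^{12}/K\le\theta_b\le T^{-4},\ \mu(b)\ge1/(\rho K)\}.$$
For each fixed $s$, this set depends only on $(u,a)$, and given $(u,a)$ we have $x_{s+1}\sim\mu_a$. After discarding an event of probability at most $2n/\rho$, we may assume $\mu_a(\Gamma)\ge2/\rho$. Bayes' rule gives $\mu_a(b)\ge T^{10}/K$ on $\Gamma$.

Suppose the symbols of $\Gamma$ with $\mu(b)\ge T^3/K$ have $\mu_a$-mass at least $1/\rho$. Method (i) draws one with at least that probability, and then has expected cost $O(\rho K/T^3)=o(K/T^2)$. This gives (7).

Otherwise the remaining symbols of $\Gamma$ have mass at least $1/\rho$. In method (ii), each enters $B$ with probability $1-o(1)$, and
$$\mathbb E\,\mu(B)\le(K/T^9)\max_qqe^{-qK/T^4}\le T^{-5}.$$
With probability $1-o(1)$ we thus have $p\ge1/(2e\rho)$ and $\mu(B)\le T^{-4}$. Then (5) is $O(\rho^3K/T^4)=o(K/T^2)$, which again gives (7).

**Step 6: the case $P_t(a\mid x_{<t})\le T_{t-1}/K$.** Consider method (iii) with $u=x_{<t}$ and $k=j$. There are at most $\log_2K$ values of $y$. By (8), for one of them the number of $b\in A$ with $y\le w(b)<2y$ is at least
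$$\frac{K(M/(4y))^d}{2\log_2K}\ge2m_y.$$
Each enters $B_y$ with probability $1-o(1)$. So the method finds a set with probability $1-o(1)$.

For any $y$, a symbol with $w(b)<y/8$ enters $B_y$ with probability at most $e^{-y/(6R)}$. Since $M\ge dR^2$ and $y\ge M/4$, the expected number of such symbols is at most
$$m_y\exp\big(16dy/M-dRy/(6M)\big)\le e^{-d}m_y.$$
With probability $1-o(1)$, they number at most $m_y/4$ for every $y$ simultaneously.

Let $B=B_y$ be the chosen set. Then $|B|\ge m_y\ge K\Lambda^{-2d}=K^{3/4}$. By (c), at least half of $B$ satisfies both $w(b)\ge y/8$ and $\theta_b\le1/r$. Therefore
$$p\ge\frac{|B|\,y}{50K}\ge K^{-1/4}.$$
Hölder's inequality and (8) give
$$\mu(B)\le\frac{|B|}K\Big(\frac K{|B|}\Big)^{1/d}\frac{2M}R\le\frac{32|B|\,y}{KR}=O(p/R).$$
Since $\theta\ge1/(\rho K)$, the cost (5) is $O(\rho^2K/R)=o(K/T_{t-1}^2)$. This proves (7). ∎

## 5 LOWER BOUNDS

Both constructions assign hidden signs to random weights. The distance depends on a product of signs, and a lightly sampled weight reveals almost nothing about its own sign. The following lemma is proved in Appendix C.

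**Lemma 5.1.** *Let $0<\varepsilon\le c/n^2$. There are laws $\pi_+,\pi_-$ on $(0,\infty)$ with mean $1$ and finite variance, and a number $\alpha\ge c/(n^4\varepsilon^2)$, with these properties.*

1. *Choose $n$ signs $\sigma_i$ uniformly subject to having product $s$, and then independent $W_i\sim\pi_{\sigma_i}$. For every $I\subseteq[n]$, the numbers $\mathcal V_s=\mathbb E\min(\prod_{i\in I}W_i,\prod_{i\notin I}W_i)$ satisfy $\mathcal V_+-\mathcal V_-\ge3\varepsilon$.*
2. *Let $m_\pm(k,\lambda)=\int w^ke^{-\lambda w}d\pi_\pm(w)$. For all sufficiently small $\lambda>0$ and all integers $k\ge0$,*
$$|\ln m_+(k,\lambda)-\ln m_-(k,\lambda)|\le e^{-\alpha/\lambda}.$$

The bound must hold for every count $k$, because an adaptive algorithm can pursue symbols with unusual counts.

Our instances consist of weights $W_e\sim\pi_{\sigma_e}$, independent given the signs. Under hypothesis $s\in\{+,-\}$, the sign vector is uniform on a set $\mathcal S_s$. A *draw* from a set $S$ of indices returns $e\in S$ with probability proportional to $W_e$. Only $K^{O(1)}$ sets will be allowed, each of size at least $K$. The lower-tail bound for independent nonnegative variables shows that such a set has average weight below $1/2$ with probability $e^{-\Omega(K)}$.

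A *Poisson query* to $S$ returns independent counts $\mathrm{Poi}(W_e/|S|)$ for $e\in S$. To simulate a draw, repeat it until some count is positive, and choose an index in proportion to the counts. Since $1-e^{-1/2}>1/3$, any $m\to\infty$ draws can be simulated by $3m$ Poisson queries, except with probability $o(1)$.

Given a transcript of Poisson queries, let $\lambda_e$ be the sum of $1/|S|$ over the queries with $e\in S$.

**Lemma 5.2.** *Suppose that for every transcript there is a set $\mathcal C$ of indices such that negating the signs in $\mathcal C$ maps $\mathcal S_+$ onto $\mathcal S_-$, and $\sum_{e\in\mathcal C,\lambda_e>0}e^{-\alpha/\lambda_e}=o(1)$ uniformly. Then the two hypotheses can be distinguished only with advantage $o(1)$.*

*Proof.* Fix the algorithm's coins and a transcript, with total counts $k_e$. Given the signs, its probability is $\prod_em_{\sigma_e}(k_e,\lambda_e)$ times a factor independent of the signs. By Lemma 5.1, negating the signs in $\mathcal C$ multiplies this by $1\pm o(1)$. Summing over $\mathcal S_+$ shows that the transcript has the same probability under both hypotheses, up to that factor. ∎

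*Proof of the lower bound in Theorem 1.2.* Index the weights by nonempty prefixes. Let $\mathcal S_s$ consist of the sign vectors with $\prod_{j=1}^n\sigma_{x_{\le j}}=s$ for every $x$. Let the next symbol after $v$ be $a$ with probability proportional to $W_{va}$. This defines $P$. Let $Q$ be uniform. A prefix query takes at most $n$ draws, each from the children of one node.

Put $\tilde P(x)=K^{-n}\prod_jW_{x_{\le j}}$. Removing the normalizations one level at a time gives $\mathbb E\|P-\tilde P\|_1=O(K^{-1/2})$. Grouping by $x_1$ writes $\sum_x\min(\tilde P(x),Q(x))$ as an average of $K$ independent variables in $[0,1]$, each with mean $\mathcal V_s$. So $d_{TV}(P,Q)\to1-\mathcal V_s$ in probability, and an estimator determines $s$.

Suppose at most $\alpha K/(3\ell_n)$ Poisson queries are made. Call a node at depth $j<n$ *busy* if its set of children receives more than $\alpha K/(3\ell_{n-j})$ queries. Call every leaf busy. The root is not busy. Let $\mathcal C$ be the set of busy nodes with no busy proper ancestor. Each root-to-leaf path meets $\mathcal C$ exactly once, so negating these signs reverses $s$.

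If $e\in\mathcal C$ has depth $j$, its parent is not busy. Hence
$$e^{-\alpha/\lambda_e}\le e^{-3\ell_{n-j+1}}=\ell_{n-j}^{-3}.$$
There are at most $\ell_{n-j}$ busy nodes at depth $j<n$, and at most $K^2=\ell_0^2$ leaves have $\lambda_e>0$. The sum in Lemma 5.2 is thus at most $n/\ell_{n-1}=o(1)$. So $\alpha K/(9n\ell_n)$ prefix queries do not suffice. ∎

Taking $n=1$ and appending independent uniform coordinates also recovers the $\Omega(K/\log K)$ bound for $\mathsf{SUBCOND}$ with known $Q$, as used in the table.

*Proof of Theorem 1.3.* By appending uniform coordinates, we may assume $n=2$. Use Lemma 5.1 with three signs. Take row weights $U_a$, column weights $V_b$ and cell weights $W_{ab}$. Let $\mathcal S_s$ require the signs of $U_a,V_b,W_{ab}$ to have product $s$ for every $(a,b)$. Set
$$P(a,b)\propto W_{ab},\qquad Q(a,b)\propto U_aV_b.$$
Both normalizers are $(1+o(1))K^2$ in probability. The average of $\min(W_{ab},U_aV_b)$ has mean $\mathcal V_s$ and variance $O(1/K)$, since terms sharing no row or column are independent. Again an estimator determines $s$.

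A nontrivial query to $P$ is a draw from a row of cells, a column of cells, or all cells. A query to $Q$ takes at most one draw from the $U_a$ and one from the $V_b$.

Suppose at most $\alpha K/(9\ell_2)$ Poisson queries are made. Call a row or column busy if it receives more than $\alpha K/(9\ell_1)$ of them. At most $\ell_1$ are busy. Let $\mathcal C$ contain:

* $U_a$ for each busy row, and $V_b$ for each busy column;
* $W_{ab}$ if its row and column are both busy;
* $W_{ab}$ if neither is busy.

Every triple $(U_a,V_b,W_{ab})$ has an odd number of members in $\mathcal C$, so negation reverses $s$. The first two classes have at most $\ell_1+\ell_1^2$ members, each with $\lambda_e\le\alpha/(9\ell_2)$. The third has at most $K^2$ members, each with $\lambda_e\le\alpha/(3\ell_1)$. The sum in Lemma 5.2 is at most $(\ell_1+\ell_1^2)\ell_1^{-9}+K^{-1}=o(1)$. So $\alpha K/(54\ell_2)$ queries do not suffice. ∎

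## 6 CONCLUSION

In every fixed dimension, distance estimation needs only $o(K)$ conditional queries. Prefix queries save exactly an $n$-fold iterated logarithm. General subcube queries save a power of $\log K$ when one distribution is known, and at most a factor of order $\log\log K$ when neither is known and $n\ge2$. These results are asymptotic and concern queries only; we make no claim of a practical speedup.

Two gaps remain. We do not know the best exponent in Theorem 1.1. For two unknown distributions and $n\ge3$, we do not know where the $\mathsf{SUBCOND}$ complexity lies between $K/\ell_2$ and $K/\ell_n$.

## Appendix

### A Proof of Lemma 3.3

Fix a real radial Schwartz function $\kappa$ on $\mathbb R^2$ whose Fourier transform is $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $\kappa_L(z)=L\kappa(\sqrt Lz)$.

Convolve $f(|z_1|^2,\dots,|z_m|^2)$ with $\kappa_L$ in each variable $z_i\in\mathbb R^2$. The result is radial in each variable, and so has the form $\tilde f(|z_1|^2,\dots,|z_m|^2)$. The inequality $\big||z-y|^2-|z|^2\big|\le2|z||y|+|y|^2$ gives the error bound.

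The Fourier transform of the convolution is bounded by $CH^{m+1}$, is supported on $|\xi_i|\le2\sqrt L$, and is radial in each $\xi_i$. The average of $e^{\mathrm i\xi\cdot z}$ over the directions of $\xi$ is $J(|\xi|^2|z|^2/4)$. Fourier inversion with $\omega_i=|\xi_i|^2/4$ gives $\nu$. ∎

### B Proof of the Upper Bound in Theorem 1.2

Let $\mathcal H$ be the class of real $1$-Lipschitz functions $\psi$ on $[0,\infty)^2$ with $\psi(\lambda x,\lambda y)=\lambda\psi(x,y)$ for all $\lambda\ge0$.

**Lemma B.1.** *For fixed $\varepsilon\in(0,1)$ and large $L$, every $\psi\in\mathcal H$ has a correction $c_\psi$ with $c_\psi(0,0)=0$ and $|c_\psi|\le e^{2L}$ such that the following holds. If $X\sim\mathrm{Poi}(x)$ and $Y\sim\mathrm{Poi}(y)$ are independent and $r=x+y$, then*
$$|\mathbb E(\psi+c_\psi)(X,Y)-\psi(x,y)|\le C\big(\varepsilon r+\sqrt{r/L}+1/L\big).$$

*Proof.* The function $\Delta(x,y)=\psi(x,y)-\mathbb E\psi(X,Y)$ is $2$-Lipschitz, by coupling Poisson variables, and $|\Delta|\le\sqrt{2r}$. Thus $f=\mathrm{sign}(\Delta)(|\Delta|-\varepsilon r)_+$ is $3$-Lipschitz and within $\varepsilon r$ of $\Delta$. It vanishes for $r=0$ and for $r\ge2/\varepsilon^2$. Apply Lemma 3.3 and set
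$$c_\psi(i,j)=\int\big(\mathcal L_i(\omega_1)\mathcal L_j(\omega_2)-1\big)\,d\nu.$$
By (1), this is $O(L^2e^L)$, and its mean is $\tilde f(x,y)-\tilde f(0,0)$. The error bound follows. ∎

For a prefix $v$, let $\phi_v(s,t)=\sum_x\min(sP(x\mid v),tQ(x\mid v))$. Then $\phi_v\in\mathcal H$ and $\phi_\emptyset(1,1)=1-d_{TV}(P,Q)$. If $p,q$ are the next-symbol distributions at $v$, then
$$\phi_v(s,t)=\sum_a\phi_{va}(sp_a,tq_a).$$

We claim that for every fixed $\varepsilon$ and all $s,t\in[0,1]$, the value $\phi_v(s,t)$ can be estimated with expected error $C\varepsilon$ using $(12+o(1))K/(\varepsilon^2\ell_h)$ queries, where $h=n-|v|\ge1$. Taking $v$ empty proves the upper bound. We induct on $h$.

With $O(K/\ell_{h-1})$ queries we can produce a random $\hat\phi_a\in\mathcal H$ whose expected uniform distance from $\phi_{va}$ on the segment $x+y=1$ is at most $\varepsilon$. For $h=1$, the function is known exactly. For $h>1$, apply the induction hypothesis with a smaller constant error on a fine grid of the segment. Then select the best-fitting member of a finite net of $\mathcal H$. A *call* to $a$ returns a fresh copy of $\psi_a(x,y)=\hat\phi_a(sx,ty)$.

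Put $L=\ell_h/6$, $m=K/(\varepsilon^2L)$ and $M=e^{5L}=\ell_{h-1}^{5/6}$. Draw $\mathrm{Poi}(m)$ samples from each of $p$ and $q$, with counts $X_a,Y_a$, and let $N_a=X_a+Y_a$. Make $\mathrm{Poi}(MN_a/m)$ calls to each $a$. The estimate is the sum, over all calls, of
$$\frac{(\psi_a+c_{\psi_a})(X_a,Y_a)}{MN_a}.$$

Given the counts, its mean is $m^{-1}\sum_a\mathbb E_{\psi_a}(\psi_a+c_{\psi_a})(X_a,Y_a)$. By Lemma B.1 and Cauchy–Schwarz, the bias is at most
$$2\varepsilon+C\big(2\varepsilon+\sqrt{2K/(mL)}+K/(mL)\big)\le C'\varepsilon.$$

Each term is $O(e^{2L}/M)$, and there are $2M$ calls in expectation. So the expected conditional variance is $O(e^{4L}/M)=o(1)$. In the conditional mean the summands are independent. Each is a $1$-Lipschitz function of $(X_a,Y_a)$ plus a term bounded by $e^{2L}1_{N_a>0}$. The conditional mean therefore has variance $O(e^{4L}/m)=o(1)$, since $e^{4L}\le K^{2/3}$.

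The expected cost is $2m+O(MK/\ell_{h-1})=(12+o(1))K/(\varepsilon^2\ell_h)$. ∎

### C Proof of Lemma 5.1

*A pair with the required gap.* Let $\delta=C_1\varepsilon\sqrt n$, with $C_1$ a large constant. For small $c$, we have $\delta^2\le1/n$. Let $\nu_+$ be the point mass at $1$, and let $\nu_-$ be the law with mean $1$ on $\{e^{-\delta},e^\delta\}$. Then
$$\int w^{1/2\pm\mathrm i\tau}d\nu_-=\frac{\cos(\tau\delta)}{\cosh(\delta/2)},\qquad\min(p,q)=\int_{\mathbb R}\frac{p^{1/2+\mathrm i\tau}q^{1/2-\mathrm i\tau}}{2\pi(1/4+\tau^2)}\,d\tau.$$
With $\nu_\pm$ in place of $\pi_\pm$, these identities give
$$\mathcal V_+-\mathcal V_-=\int_{\mathbb R}\Big(\frac12-\frac{\cos(\tau\delta)}{2\cosh(\delta/2)}\Big)^n\frac{d\tau}{\pi(1/4+\tau^2)}.$$
The integrand is nonnegative, and the $n$th power is at least $1/2$ when $|\tau\delta-\pi|\le n^{-1/2}$. So the gap is at least $c'\delta/\sqrt n\ge4\varepsilon$.

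Suppose we replace $\nu_\pm$ by mean-one laws within Wasserstein distance $\varepsilon/(2n)$. Changing one factor at a time shows that each $\mathcal V_s$ moves by at most $\varepsilon/2$. It remains to find such laws satisfying property 2.

*Removing low frequencies.* Let $1\le\Omega\le\delta^{-2}$, and take $\kappa_\Omega$ as in Appendix A. Let $S_w$ be the image of the signed measure $\kappa_\Omega(z-(\sqrt w,0))\,dz$ under $z\mapsto|z|^2$. It has mass $1$ and first moment $w$, and
$$\int J(\omega y)\,dS_w(y)=J(\omega w)\qquad(0\le\omega\le\Omega/4).\tag{9}$$
Thus $\chi=\int S_w\,d(\nu_--\nu_+)(w)$ has mass and first moment zero. All moments of $|\chi|$ are finite.

The laws $\nu_\pm$ have the same mean and are supported within $2\delta$ of $1$. In that range, the second $w$-derivative of the shifted kernel has $L^1$ norm at most $C\Omega$. This remains true with the weight $1+\sqrt\Omega\,\big||z|^2-1\big|$, because $\kappa$ is Schwartz and $\delta\sqrt\Omega\le1$. Taylor's theorem gives
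$$\int\big(1+\sqrt\Omega\,|y-1|\big)\,d|\chi|(y)\le C\delta^2\Omega.\tag{10}$$

Write $\chi=\chi^+-\chi^-$ for the Jordan decomposition. Let $\zeta$ have density $\delta^2y^{-4}$ on $[1,\infty)$, and set $\tilde\pi_\pm=\nu_\pm+\chi^\pm+\zeta$. These positive measures have equal masses and equal first moments. Normalize them, and dilate both by a common factor to obtain mean-one laws $\pi_\pm$.

By (10), the Wasserstein distance from $\pi_\pm$ to $\nu_\pm$ is at most $C_2\delta^2\sqrt\Omega$, for an absolute constant $C_2\ge1$. Choose $\sqrt\Omega=\varepsilon/(2C_2n\delta^2)$. Then $\Omega$ is an absolute constant times $1/(n^4\varepsilon^2)$. For small $c$, it lies in $[1,\delta^{-2}]$, and the dilation factor lies in $[1/2,2]$.

*Comparing counts.* By (9), $\tilde\pi_--\tilde\pi_+=\nu_--\nu_+-\chi$ annihilates $J(\omega y)$ for $\omega\le\Omega/4$. For $\lambda\le1$, let
$$\Delta_k=\int e^{-\lambda y}\frac{(\lambda y)^k}{k!}\,d(\tilde\pi_--\tilde\pi_+)(y).$$
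Equations (1) and (2) give $|\Delta_k|=O(e^{-\Omega/(8\lambda)})$. Since $|\tilde\pi_--\tilde\pi_+|$ has a finite eighth moment, also $|\Delta_k|=O((k+1)^{-8})$. Taking the geometric mean,
$$|\Delta_k|=O\big(e^{-\Omega/(16\lambda)}(k+1)^{-4}\big).$$
The common component $\zeta$ contributes at least
$$\delta^2\lambda^3\int_1^{4(k+1)}e^{-x}\frac{x^k}{k!}\,x^{-4}\,dx\ge c\,\delta^2\lambda^3(k+1)^{-4}$$
to each mixture, because a $\mathrm{Gamma}(k+1)$ variable lies in $[1,4(k+1)]$ with probability at least $1/e-1/4$. The ratio of the two mixtures is therefore $1\pm O(\lambda^{-3}e^{-\Omega/(16\lambda)})$, uniformly in $k$. Allowing for the dilation, property 2 holds with $\alpha=\Omega/40$. ∎
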